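# When Depth Outruns Length in Parallelizable Sequence Models: A Compact Semigroup View

Claude

*Autonomous unpublished manuscript*

## Abstract

On a short window, a deep diagonal state-space model approximates any linear recurrence with an error whose order doubles at each layer. We determine when a law of this kind survives on long horizons. Our main result is a Krohn–Rhodes theorem for compact matrix monoids. Every stable linear recurrence can be tracked for $T$ steps with error $\delta$ by $O(\log\log(T/\delta))$ diagonal layers of constant width and logarithmic precision, together with a constant number of compact group layers that come from its closed transition monoid. A dichotomy follows. If all subgroups of the monoid are solvable, diagonal layers alone suffice, whatever the Lie algebra. Otherwise, tracking the monoid with polylogarithmic memory requires depth $\Omega(\log T/\log\log T)$. The doubly logarithmic bound is optimal in general, even for constant error. We apply the criterion to Markov decision processes and to the delta rule.

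## 1 Introduction

Many order-sensitive systems lose information as they run. A Markov decision process (MDP) mixes its states, and the delta rule overwrites its memory. Yet suitable inputs let these systems keep part of their state for arbitrarily long times, so they are neither groups nor fading-memory filters. Theories of parallelizable sequence models have mostly treated finite automata and groups, for which solvability marks the boundary of what shallow models can track [2–4].

Heo et al. [1] studied what happens beyond that boundary. They showed that $k$ abelian layers approximate a non-solvable flow with error $O(\epsilon^{2^k})$ on a window of generator mass $\epsilon<1$, and proposed reaching long horizons by composing windows. But that composition is itself an order-sensitive computation, and the model has to perform it. This leaves a basic question: *for which systems does the rapid gain from depth persist at long horizons?*

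The Lie algebra cannot answer this question, because it does not distinguish motions that can be repeated forever from motions that use up the state. We therefore work with the closure of the set of all products of transitions. The subgroups of this monoid describe the motions that lose nothing.

We show that these subgroups are the only obstruction. If they are solvable, $k$ diagonal layers achieve error $T\exp(-2^{\Omega(k)})$ on horizon $T$, for every input. If one is non-solvable, the monoid needs almost logarithmic depth even for constant error. The first case includes every four-state MDP and every gated delta rule with finitely many keys, although their Lie algebras are typically non-solvable.

## 2 Mathematical Preliminaries

This section fixes the targets, the models and the notion of error. Standard background is collected in App. A. Logarithms are in base 2, $\|\cdot\|$ is the operator norm, and $\sigma_1\ge\sigma_2\ge\cdots$ are singular values, with $\sigma_{n+1}=0$ for $n\times n$ matrices. The constants $c,C$, and those in $O(\cdot)$, depend only on the target and may change from line to line.

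### 2.1 Stable state-space models and their monoids

Consider a state-space model (SSM) on $\mathbb R^n$,
$$h_t=A(x_t)h_{t-1}+b(x_t),\qquad \|b(x)\|\le1 .$$
The input set is arbitrary. We call the SSM *stable* if the products of its transitions $A(x)$ are uniformly bounded. No rate of forgetting is assumed.

**Definition 2.1 (Transition monoid).** The transition monoid $\mathcal S$ of a stable SSM is the closure of the set of finite products of its transitions, including $I$. It is compact, and we write $M=\max_{A\in\mathcal S}\|A\|$.

A *subgroup* of $\mathcal S$ is a subset that forms a group under matrix multiplication. Its identity can be any idempotent of $\mathcal S$. A compact group *divides* $\mathcal S$ if it is a continuous homomorphic image of a closed subgroup of $\mathcal S$.

### 2.2 Deep diagonal models

**Definition 2.2 (Diagonal cascade).** A diagonal cascade of depth $k$ and width $w$ has states $z^1_t,\dots,z^k_t\in\mathbb C^w$, with fixed initial values and
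$$z^i_t=a^i_t\odot z^i_{t-1}+u^i_t .$$
The pair $(a^i_t,u^i_t)$ is a function of the token $x_t$ and of $z^1_t,\dots,z^{i-1}_t$. The output is a function of $x_t$ and all current states. The cascade has *precision* $p$ if each coordinate takes at most $2^p$ values over all inputs of length at most $T$. Its *memory per layer* is $s=wp$.

This is a discrete-time form of the deep restricted SSM of [1]. The pointwise maps are arbitrary and may depend on the horizon and the accuracy.

Our constructions use only *elementary* layers. These have gates in $\{0,1\}$ and $p$-bit fixed-point states that start at zero. Each of their pointwise maps reads $O(1)$ numbers of $p$ bits, and tokens are read after rounding. For $p=O(\log T)$, every such map is a table of polynomial size.

For a compact matrix group $H$, an *$H$-layer* keeps a product $R_t=\gamma_tR_{t-1}$. The lower layers choose $\gamma_t\in H$ and may restart the product. Higher layers read $R_t$ after rounding.

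### 2.3 Approximation error

**Definition 2.3 (Tracking).** A cascade *tracks $\mathcal S$ with error $\delta$ on horizon $T$* if the following holds. For all tokens $(A_t,b_t)$ with $A_t\in\mathcal S$ and $\|b_t\|\le1$, and all $t\le T$, its output is within $\delta$ of the affine map $h_0\mapsto h_t$.

We identify affine maps with $(n+1)\times(n+1)$ matrices. As in a word problem, every element of the monoid is allowed as a token. A cascade that tracks $\mathcal S$ therefore tracks every SSM whose transitions lie in $\mathcal S$.

## 3 Theory

We first decompose an arbitrary compact matrix monoid (Lemma 3.1 and Thm. 3.2). We then derive the depth dichotomy (Thm. 3.3), its sharpness (Prop. 3.4) and its circuit form (Cor. 3.5).

### 3.1 Decomposition of a compact monoid

A *frame* is an $n\times r$ matrix of rank $r$, and $\mathrm{Gr}_r$ is the space of $r$-dimensional subspaces of $\mathbb R^n$. Our key lemma supplies a potential $L$ that measures irreversible change. In suitable frames, the motion of a subspace departs from a compact group by no more than a constant times the increase of $L$.

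**Lemma 3.1 (Moving frames).** *Fix $1\le r\le n$. There are a function $L:\mathbb R^{n\times r}\to\mathbb R\cup\{\infty\}$, constants $\chi,\theta_0,C_0>0$, and finitely many charts $(H_\alpha,\Omega_\alpha,K_\alpha,\mathcal Z_\alpha)$ with the following properties.*

*(a) $L$ is finite and locally Lipschitz on frames, and infinite elsewhere. For $A\in\mathcal S$ and $g\in\mathrm{GL}_r$,*
$$L(AX)\ge L(X),\qquad L(Xg)=L(X)-\chi\log|\det g| .$$

*(b) $H_\alpha\subset\mathrm{GL}_r$ is a compact group dividing $\mathcal S$. The set $\Omega_\alpha\subset\mathrm{Gr}_r$ is open and $K_\alpha\subset\Omega_\alpha$ is compact. For $V\in\Omega_\alpha$, the set $\mathcal Z_\alpha(V)$ is a single orbit $ZH_\alpha$ of frames of $V$. It is locally Lipschitz in $V$ for the Hausdorff distance.*

*(c) Every $V\in\mathrm{Gr}_r$ has an index $\alpha=\alpha(V)$ for which the following holds. Let $X_0$ span $V$, let $X_j=A_jX_{j-1}$ with $A_j\in\mathcal S$, and suppose $L(X_N)-L(X_0)\le\theta_0$. Then each $V_j=\operatorname{span}X_j$ lies in $K_\alpha$. For any $Z_j\in\mathcal Z_\alpha(V_j)$, the matrices $c_j$ defined by $A_jZ_{j-1}=Z_jc_j$ satisfy*
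$$\sum_{j=1}^N\operatorname{dist}(c_j,H_\alpha)\le C_0\bigl(L(X_N)-L(X_0)\bigr).$$

See App. B.1 for the proof. The bound does not depend on $N$, and no regularity of the set $\mathcal S$ is needed.

**Theorem 3.2 (Decomposition).** *Let $\mathcal S$ be a compact matrix monoid. There are a constant $C$ and compact groups $H_1,\dots,H_J$ dividing $\mathcal S$ with the following property. For all $T\ge2$ and $0<\delta\le1/2$, the monoid $\mathcal S$ is tracked with error $\delta$ on horizon $T$ by a cascade consisting of one $H_i$-layer for each $i$ and at most*
$$C\log\log(T/\delta)$$
*elementary layers of width at most $C$ and precision at most $C\log(T/\delta)$.*

See App. B.2 for the proof.

*Proof sketch.* We descend in rank. If the incoming matrices nearly have rank $r$, the current subspace can be read from the latest matrix alone. The increments of $L$ are then known locally, and one prefix sum turns them into a clock.

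Between ticks of this clock, Lemma 3.1 splits the motion into a group part and a remainder of small total mass. A short-window expansion handles the remainder, however long the interval lasts. After $O(\log(T/\delta))$ ticks the product nearly has rank $r-1$, and the construction repeats. ∎

### 3.2 The depth dichotomy

**Theorem 3.3.** *Let $\mathcal S$ be a compact matrix monoid.*

*(i) If every subgroup of $\mathcal S$ is solvable, then Thm. 3.2 holds with elementary layers only.*

*(ii) Otherwise there are $\delta_0,c>0$ such that every diagonal cascade with memory $s\ge2$ per layer that tracks $\mathcal S$ with error $\delta_0$ on horizon $T$ has depth at least $c\log T/\log s$. This holds even when all $b_t=0$.*

See App. B.3 for the proof. Solving (i) for $\delta$ gives the error law $T\exp(-2^{\Omega(k)})$. Part (ii) is tight for $s=\Theta(\log^2T)$, since a multiplication tree of fan-in $\log T$ tracks any compact matrix monoid.

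One might hope that solvable subgroups make the depth independent of the horizon, as they do for finite monoids. This is false.

**Proposition 3.4 (Sharpness).** *There is a compact monoid of $4\times4$ matrices whose subgroups are all solvable, such that tracking it with error $1/4$ and memory $s\ge2$ per layer requires depth*
$$k\ge\frac15\log\frac{\log T}{\log s}-O(1).$$

See App. B.4 for the proof. With polylogarithmic memory, this monoid needs depth $\Theta(\log\log T)$.

If polynomial size is allowed, constant depth is enough.

**Corollary 3.5 (Circuits).** *If every subgroup of $\mathcal S$ is solvable, then $\mathcal S$ is tracked with error $\delta$ by non-uniform threshold circuits of constant depth and size $(T/\delta)^{O(1)}$. Otherwise, tracking $\mathcal S$ with error $\delta_0$ is $\mathsf{NC}^1$-hard.*

See App. B.5 for the proof.

**Remark 3.6 (Polynomial growth).** A bounded family of transitions with joint spectral radius at most 1 is block triangular in some basis, with stable diagonal blocks [15]. Each block is an SSM whose input term comes from the preceding blocks and has size $T^{O(1)}$. Apply Thm. 3.3(i) to the blocks in turn, with rescaled inputs and error $\delta/T^{O(1)}$. This tracks the state in depth $O(\log\log(T/\delta))$ whenever the monoids of the diagonal blocks have only solvable subgroups.

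## 4 Examples

We apply the criterion to two families. The state distribution of an MDP evolves by action-dependent stochastic matrices. The gated delta rule [9] has transitions $\alpha(I-\beta\kappa\kappa^\top)$, with $\alpha,\beta\in[0,1]$ and a unit key $\kappa\in\mathbb R^n$.

**Proposition 4.1.** *For polylogarithmic memory and a sufficiently small constant error, the following depth bounds hold. The lower bounds use only the listed transitions as tokens.*

| Transitions | Subgroups of $\mathcal S$ | Depth |
|---|---|---|
| Any stable family, $n\le2$ | solvable | $O(\log\log T)$ |
| All stochastic matrices, $n\le4$ | solvable | $O(\log\log T)$ |
| All stochastic matrices, $n\ge5$ | include $A_5$ | $\Omega(\log T/\log\log T)$ |
| Doubly stochastic with diagonal $\ge c>0$, any $n$ | trivial | $O(\log\log T)$ |
| Delta rule, finitely many keys, any $n$ | trivial | $O(\log\log T)$ |
| Delta rule, all keys, $n\le3$ | solvable | $O(\log\log T)$ |
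| Delta rule, all keys, $n\ge4$ | include $\mathrm{SO}(n-1)$ | $\Omega(\log T/\log\log T)$ |

See App. B.6 for the proof.

Two keys that are neither parallel nor orthogonal already generate a non-solvable Lie algebra, yet no fixed finite set of keys makes the delta rule hard. The last row shows why closure matters. No single transition is a nontrivial rotation, but a slowly turning key rotates its orthogonal complement with vanishing loss.

## 5 Discussion

The Lie algebra and the transition monoid answer different questions. The Lie algebra governs exact simulation and the local order of error [1]. The subgroups of the monoid govern the cost of a long horizon. When those subgroups are solvable, any non-solvable motion consumes the state. Only a logarithmic amount of it then matters at each rank, and a doubly logarithmic number of layers can process that amount.

### 5.1 Future directions

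It remains to characterize the monoids that admit a fixed error at all lengths with a single model. Prop. 3.4 shows that solvability of the subgroups is insufficient. A second question is whether Lemma 3.1 extends to smooth non-expansive nonlinear recurrences, with embedded submanifolds in place of frames.

### 5.2 Related Work

**Finite monoids.** Krohn and Rhodes [10] decomposed finite automata into resets and groups, and Zeiger [11] organized the decomposition by images and their permutation groups. Our descent in rank follows that plan. The new difficulty is that a matrix monoid has a continuum of images and can lose arbitrarily little at each step, which Lemma 3.1 addresses. Barrington [12] and Barrington and Thérien [13] established the solvability dichotomy for circuits over finite monoids. Cor. 3.5 is its counterpart for compact matrix monoids. Liu et al. [2] carried the finite theory to transformers, and Rizvi et al. [7] obtained logarithmic depth for general weighted automata.

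**Structured SSMs.** Merrill et al. [3] gave conditional limits for diagonal SSMs, and Shakerinava et al. [4] characterized the groups they track at finite precision. Thm. 3.3(ii) is a quantitative obstruction of the same kind. Our main contribution is the converse. Zubić et al. [5] proved memory lower bounds for composing functions on large domains. Merrill et al. [6] showed that diagonal-plus-low-rank recurrences solve $\mathsf{PNC}^1$-complete problems, which concerns exact computation. Muca Cirone et al. [8] proved that chains of diagonal layers recover path signatures.

**Borrowed tools.** We use the invariant norm of Rota and Strang [14] and the slice theorem of Palais [16]. Lemma A.2 is a discrete form of Fer's expansion [17] and plays the role of Cor. 3.6 of [1]. Lemma B.1 uses the Fourier estimate behind quasirandom groups [18]. Amplifying a small leak by repetition, as in Prop. 3.4, is a familiar device for probabilistic automata [19].

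## 6 Conclusion

Every compact matrix monoid decomposes approximately into compact groups and a doubly logarithmic number of sums and resets. Diagonal models therefore keep a doubly exponential gain from depth on long horizons exactly when the subgroups of the monoid are solvable. This includes many MDPs and delta rules whose Lie algebras are non-solvable.

## 7 Limitations

The results concern expressivity, and we report no experiments. The constants come from compactness and are not explicit in the dimension or the number of keys. The pointwise maps are non-uniform tables.

The upper bounds apply to every set of transitions inside $\mathcal S$. The lower bound of Thm. 3.3(ii) allows all of $\mathcal S$ as tokens. It passes to a generating set when the relevant group elements can be approximated at a polynomial rate, as in App. B.6, but we do not claim it for every generating set. The lower bounds also assume that the recurrence is evaluated exactly on its finite set of states.

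## A Background for proofs

### A.1 Standard facts

**(F1)** Every nonempty compact semigroup contains an idempotent.

**(F2)** Compact matrix groups are Lie groups, and every decreasing chain of them stabilizes. The identity component of such a group either is a torus or contains a copy of $\mathrm{SU}(2)$ or $\mathrm{SO}(3)$.

**(F3)** Let a Lie group $G$ act smoothly and properly on the right of a manifold, and let the point $\mu_0$ have stabilizer $H$. Then $\mu_0$ has an invariant open neighborhood $\mathcal U$ with a smooth equivariant map $\pi:\mathcal U\to H\backslash G$ such that $\pi(\mu_0)=H$ [16].

**(F4)** Iterated addition, iterated multiplication and division of integers have constant-depth threshold circuits of polynomial size [20]. The word problem of a finite non-solvable group is $\mathsf{NC}^1$-complete [12].

### A.2 Operations on streams

Each of the following takes $O(1)$ elementary layers.

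- A *pointwise map* uses the gate $0$.
- A *prefix sum* uses the gate $1$.
- A *latch* uses the gate $0$ to write, and $(a,u)=(1,0)$ to hold.
- A *delay* counts the steps, writes odd and even items into two latches, and reads the latch not just written.

Any cascade can be run on a marked subsequence by holding all its states at unmarked times. It can be restarted by setting its gates to $0$.

Call a list of at most $T$ affine maps $\mathbf B_j=(B_j,\beta_j)$ *admissible* if all $B_j\in\mathcal S$ and every product of consecutive terms has translation part of norm at most $M$. Replacing consecutive groups of terms by their products preserves admissibility.

### A.3 Three subroutines

**Lemma A.1 (Short products).** *Given $\eta$-approximations of an admissible list of $K\ge2$ maps, $O(\log K)$ elementary layers compute all prefix products within $K^C\eta$, provided this is at most 1.*

*Proof.* At each even index, multiply the item by the delayed previous item and pass the result to a cascade for lists of half the length. At each odd index, multiply the item by the held output of that cascade. All exact products are bounded. With rounding error at most $\eta$, each halving therefore adds $O(1)$ layers and multiplies the error by a constant. ∎

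**Lemma A.2 (Products near a group).** *Every compact group $H\subset\mathrm{GL}_r$ has a constant $\epsilon_H>0$ with the following property. Let $0<\eta\le1/4$, and let $c_1,c_2,\dots$ be at most $T$ fixed-point matrices with $\sum_j\operatorname{dist}(c_j,H)\le\epsilon_H$. One $H$-layer and $O(\log\log(1/\eta))$ elementary layers of precision $O(\log(T/\eta))$ compute every $c_j\cdots c_1$ within $\eta$.*

*Proof.* Let $\gamma_j$ be a point of $H$ nearest to $c_j$, and let the $H$-layer compute $R_j=\gamma_j\cdots\gamma_1$. With $E_j=R_j^{-1}(c_j-\gamma_j)R_{j-1}$,
$$c_j\cdots c_1=R_j(I+E_j)\cdots(I+E_1).$$
Call $\epsilon=\sum_j\|E_j\|_F$ the mass, and choose $\epsilon_H$ so that it is at most $1/8$. We compute each $E_j$ within $O(\tau)$, where $\tau$ is the rounding unit. For $\tau\le c/T$ the mass stays below $1/4$.

One prefix sum gives $F_j=I+\sum_{i\le j}E_i$. Put
$$E'_j=F_j^{-1}E_j(F_{j-1}-I).$$
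Then $I+E'_j=F_j^{-1}(I+E_j)F_{j-1}$, so
$$(I+E_j)\cdots(I+E_1)=F_j\,(I+E'_j)\cdots(I+E'_1).$$
The new mass is at most $2\epsilon^2$, and rounding entries toward zero does not increase it.

After $i$ rounds the mass is at most $2^{-2^i}$. Replace the remaining product by $I$ and multiply the extracted factors, one per layer. The extracted factors have a bounded product of norms, and each rounding changes a prefix product by $O(T\tau)$. The total error is $O(2^{-2^i}+iT\tau)$. Take $i=O(\log\log(1/\eta))$ and $\tau=(\eta/T)^{O(1)}$. ∎

**Lemma A.3 (Solvable groups).** *If $H$ is compact and solvable, an $H$-layer is simulated within $\tau$ by $O(1)$ elementary layers of precision $O(\log(T/\tau))$.*

*Proof.* By (F2), there is a subnormal series from $H$ down to a torus with finite abelian quotients. For the first quotient $H/H_1$, integer prefix sums determine the coset of $\gamma_j\cdots\gamma_1$. Let $\omega_j$ be a fixed representative of that coset, with $\omega_0=I$. Then $\gamma'_j=\omega_j^{-1}\gamma_j\omega_{j-1}$ lies in $H_1$, and
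$$\gamma_j\cdots\gamma_1=\omega_j\gamma'_j\cdots\gamma'_1 .$$
Continue down the series. On the torus, sum angles rounded to within $c\tau/T$. ∎

## B Proofs

### B.1 Proof of Lemma 3.1

**Monotone functions.** The norm $\|X\|_{\mathcal S}=\max_{A\in\mathcal S}\|AX\|$ satisfies $\|X\|\le\|X\|_{\mathcal S}\le M\|X\|$, and every $A\in\mathcal S$ is non-expansive for it. For an orthonormal frame $Y$, define
$$f_Y(X)=\max\{0,\;2M-\operatorname{dist}_{\mathcal S}(X,\mathcal SY)\}.$$
This function is Lipschitz, positive at $0$, and supported in $\|X\|\le3M$. It attains its maximum exactly on $\mathcal SY$. Since $A\mathcal SY\subset\mathcal SY$,
$$f_Y(AX)\ge f_Y(X)\qquad(A\in\mathcal S).\tag{1}$$

**Moments.** For $D\ge2$, let $W_D$ be the dual of the space of polynomials of degree at most $D$ on $\mathbb R^{r\times r}$. For a frame $X$, define $\mu_Y(X)\in W_D$ and $\nu_Y(X)>0$ by
$$\langle\mu_Y(X),P\rangle=\int_{\mathbb R^{r\times r}}f_Y(Xg)P(g)\,dg,\qquad \nu_Y(X)=\langle\mu_Y(X),1\rangle .$$
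The integrand is supported in $\|g\|\le3M/\sigma_r(X)$, so $\mu_Y$ is locally Lipschitz.

By (1), the difference $f_Y(AXg)-f_Y(Xg)$ is nonnegative. Its moments are therefore controlled by its integral:
$$\|\mu_Y(AX)-\mu_Y(X)\|\le C\bigl(\nu_Y(AX)-\nu_Y(X)\bigr).\tag{2}$$
Here $C$ depends on $D$ and on a lower bound for $\sigma_r(AX)$.

The group $\mathrm{GL}_r$ acts linearly on the right of $W_D$ by
$$\langle\mu\cdot h,P\rangle=|\det h|^{-r}\langle\mu,P(h^{-1}\,\cdot\,)\rangle .$$
A change of variables gives $\mu_Y(Xh)=\mu_Y(X)\cdot h$.

Let $W_D^+$ be the open invariant set on which $\langle\mu,1\rangle>0$ and $Q(\mu)=\langle\mu,gg^\top\rangle/\langle\mu,1\rangle$ is positive definite. It contains every $\mu_Y(X)$. We have $Q(\mu\cdot h)=h^{-1}Q(\mu)h^{-\top}$. The action on positive definite matrices is proper, hence so is the action on $W_D^+$.

**Stabilizers.** The stabilizers of $\mu_Y(Y)$ for $D=2,3,\dots$ form a decreasing chain of compact groups. Fix $D=D_Y$ at which the chain has stabilized, and call this stabilizer $H_Y$.

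For $h\in H_Y$, the continuous compactly supported functions $g\mapsto f_Y(Yhg)$ and $g\mapsto f_Y(Yg)$ have the same moments of all orders. They therefore coincide. Setting $g=I$ gives $f_Y(Yh)=2M$, that is, $Yh\in\mathcal SY$.

It follows that the compact monoid $\mathcal S_Y=\{A\in\mathcal S:AY\in YH_Y\}$ maps onto $H_Y$ by the continuous homomorphism $\phi$ defined by $AY=Y\phi(A)$.

Let $e\in\mathcal S_Y$ be an idempotent of least rank. For $A\in e\mathcal S_Ye$, the closure of the powers of $A$ contains an idempotent $e'$, by (F1). Since $ee'=e'e=e'$, minimality forces $e'=e$. If $A^{m_i}\to e$, then any limit point of $A^{2m_i-1}$ is an inverse of $A$. Thus $e\mathcal S_Ye$ is a compact group. It maps onto $H_Y$ because $\phi(e)=I$. Hence $H_Y$ divides $\mathcal S$.

**Charts.** Apply (F3) at $\mu_Y(Y)$ to obtain $\pi_Y:\mathcal U_Y\to H_Y\backslash\mathrm{GL}_r$. Define
$$\Omega_Y=\{\operatorname{span}X:\mu_Y(X)\in\mathcal U_Y\},\qquad 
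\mathcal Z_Y(V)=\{Z\text{ a frame of }V:\pi_Y(\mu_Y(Z))=H_Y\}.$$
If $X$ spans $V$ and $\pi_Y(\mu_Y(X))=H_Yq$, equivariance gives
$$\mathcal Z_Y(V)=Xq^{-1}H_Y.\tag{3}$$
Locally, $X$ can be chosen smoothly in $V$, and $q$ smoothly in $\mu_Y(X)$. This proves the Lipschitz assertion in (b).

Choose a closed ball $\mathcal B_Y\subset\mathcal U_Y$ of radius $2\rho_Y$ about $\mu_Y(Y)$ on which $\pi_Y$ lifts to a smooth map $q_Y$ into $\mathrm{GL}_r$. The open sets
$$\mathcal N_Y=\{X:\|\mu_Y(X)-\mu_Y(Y)\|<\rho_Y\}$$
cover the compact set of orthonormal frames. Take a finite subcover, index it by $\alpha$, and on frames put
$$L=\sum_\alpha\log\nu_\alpha .$$
Set $L=\infty$ elsewhere. Property (a) follows from (1) and $\nu_\alpha(Xg)=|\det g|^{-r}\nu_\alpha(X)$.

Write $\operatorname{vol}X=\prod_{i\le r}\sigma_i(X)$. Since $L$ is bounded on orthonormal frames, (a) also gives
$$|L(X)+\chi\log\operatorname{vol}X|\le C.\tag{4}$$

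**Trajectories.** For each $V$, fix an orthonormal frame, and choose $\alpha=\alpha(V)$ so that this frame lies in $\mathcal N_\alpha$. Statement (c) is unchanged when all $X_j$ are multiplied on the right by one invertible matrix. We may therefore assume that $X_0$ is the chosen frame.

Take $\theta_0\le1$. We have $\|X_j\|\le M$, and (4) gives $\operatorname{vol}X_j\ge c$. So all $X_j$ lie in one fixed compact set $\mathcal F$ of frames. On $\mathcal F$, the function $\nu_\alpha$ is bounded above and away from zero. Every summand of $L$ is nondecreasing along the trajectory, so (2) telescopes to
$$\sum_j\|\mu_\alpha(X_j)-\mu_\alpha(X_{j-1})\|\le C\bigl(L(X_N)-L(X_0)\bigr).\tag{5}$$

Choose $\theta_0$ so that the right side is below every $\rho_\alpha$. Then $\mu_\alpha(X_j)\in\mathcal B_\alpha$ for all $j$. Hence $V_j$ lies in the compact set
$$K_\alpha=\{\operatorname{span}X:X\in\mathcal F,\ \mu_\alpha(X)\in\mathcal B_\alpha\}.$$

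Put $q_j=q_\alpha(\mu_\alpha(X_j))$. By (3), $Z_j=X_jq_j^{-1}h_j$ for some $h_j\in H_\alpha$. Therefore
$$c_j=h_j^{-1}q_jq_{j-1}^{-1}h_{j-1},\qquad \operatorname{dist}(c_j,H_\alpha)\le C\|q_j-q_{j-1}\|.$$
Since $q_\alpha$ is Lipschitz on $\mathcal B_\alpha$, (5) proves (c). ∎

### B.2 Proof of Theorem 3.2

We prove the following statement by induction on $r=0,\dots,n$.

> **P(r).** There is an exponent $e_r\ge1$ with the following property. Let $\eta=(\delta/T)^{e_r}$. Given $\eta$-approximations $\hat{\mathbf B}_j$ of an admissible list with $\sigma_{r+1}(B_j)\le\eta$ for all $j$, a cascade with the resources in Thm. 3.2 computes every $\mathbf B_j\cdots\mathbf B_1$ within $\delta$.

The theorem follows by applying P(n), with error $\delta/(2T)$, to the admissible list $(A_t,b_t/T)$. For P(0), the product is within $C\eta$ of the constant map $\beta_j$.

Assume P(r−1). Let $\delta'=\delta/C$ for a large constant $C$, and put
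$$\eta'=(\delta'/T)^{e_{r-1}}.$$
Since $\delta/T\le1/4$, a large $e_r$ makes $\eta$ smaller than any prescribed constant multiple of a fixed power of $\eta'/T$. We use this freely. All roundings have error at most $\eta$.

Fix $\theta\le\min(\theta_0/2,1/4)$ with $4C_0\theta\le\min_\alpha\epsilon_{H_\alpha}$.

**Step 1: a clock.** Let $U_j$ be an orthonormal frame of $r$ leading left singular vectors of $\hat B_j$. Then
$$\|(I-U_jU_j^\top)B_j\|\le3\eta.\tag{6}$$

For $\|B\|\le M+1$ and a subspace $V$ with orthonormal frame $U$, let $\lambda(B,V)$ be $L(BU)-L(U)$ clipped to $[0,1]$. By (a), it does not depend on the choice of $U$. By (4), it equals 1 whenever $\operatorname{vol}(BU)$ is below a positive constant. Hence $\lambda$ is Lipschitz.

Let $\lambda_1=0$, and for $j\ge2$ let $\lambda_j$ be $\lambda(\hat B_j,\operatorname{span}U_{j-1})$ rounded down. The cascade computes the clock $\Lambda_j=\sum_{i\le j}\lambda_i$.

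We compare the clock with an exact trajectory. Fix an index $a$, and put $X_a=U_a$ and $X_j=B_jX_{j-1}$ for $j>a$. By (6), $\|(I-U_jU_j^\top)X_j\|\le3M\eta$. So if $\sigma_r(X_j)\ge\sigma$, where $0<\sigma\le1$, then
$$\operatorname{dist}(\operatorname{span}X_j,\operatorname{span}U_j)\le C\eta/\sigma,\tag{7}$$
and consequently
$$\bigl|\lambda_{j+1}-\min\{1,L(X_{j+1})-L(X_j)\}\bigr|\le C\eta/\sigma.\tag{8}$$

Call $j$ a *tick* if $j=1$ or $\lfloor\Lambda_j/\theta\rfloor>\lfloor\Lambda_{j-1}/\theta\rfloor$. A *piece* is a maximal interval $[a,b]$ whose only tick is $a$. On a piece, $\Lambda_b-\Lambda_a<\theta$.

We claim that throughout a piece
$$L(X_j)-L(X_a)\le\Lambda_j-\Lambda_a+C(j-a)\eta\le2\theta.\tag{9}$$
If (9) holds at $j$, then (4) bounds $\sigma_r(X_j)$ below by a constant, so (8) has error $C\eta$. Since $\lambda_{j+1}+C\eta<1$, the minimum in (8) equals the increment of $L$. This gives (9) at $j+1$.

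**Step 2: products within a piece.** At the tick $a$, latch $\alpha=\alpha(\operatorname{span}U_a)$. By (9) and Lemma 3.1(c), every $V_j=\operatorname{span}X_j$ in the piece lies in $K_\alpha$. By (7), $\operatorname{span}U_j$ is within $C\eta$ of $V_j$, so it lies in a fixed compact neighborhood of $K_\alpha$ inside $\Omega_\alpha$.

Choose $\hat Z_j\in\mathcal Z_\alpha(\operatorname{span}U_j)$ as a function of $\hat B_j$ and $\alpha$. By (b), there is $Z_j\in\mathcal Z_\alpha(V_j)$ with $\|Z_j-\hat Z_j\|\le C\eta$. These frames and their pseudoinverses, denoted by a superscript $+$, are uniformly bounded.

The cascade computes $\hat c_j$, the rounding of $\hat Z_j^+\hat B_j\hat Z_{j-1}$. It is within $C\eta$ of $c_j=Z_j^+B_jZ_{j-1}$. Thus
$$\sum_{a<j\le b}\operatorname{dist}(\hat c_j,H_\alpha)\le2C_0\theta+CT\eta\le\epsilon_{H_\alpha}.$$
We include one copy of the cascade of Lemma A.2 for each chart, restart it at ticks, and activate only the copy for $\alpha$. It computes $\hat c_j\cdots\hat c_{a+1}$ within $\eta$.

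Let $\Pi_j=c_j\cdots c_{a+1}$, with $\Pi_a=I$. The identity $Z_j\Pi_j=X_jU_a^\top Z_a$ shows that $\Pi_j$ and $\Pi_j^{-1}$ are bounded. Products of consecutive $\hat c_j$ are also bounded, since their total distance from $H_\alpha$ is bounded. Telescoping shows that the cascade knows $\Pi_j$ within $CT\eta$.

To recover the affine product, take $\|y\|\le1$ and put $y_{a-1}=y$ and $y_j=B_jy_{j-1}+\beta_j$. These vectors are bounded by admissibility. Set $\zeta_j=Z_j^+B_jy_{j-1}$. By (6) and (7),
$$y_j=Z_j\zeta_j+\beta_j+O(\eta).$$
Hence, for $j>a$,
$$\zeta_j=c_j\zeta_{j-1}+Z_j^+B_j\beta_{j-1}+O(\eta).$$
Solving this recurrence gives
$$y_j=Z_j\Pi_j\Bigl(Z_a^+B_a\,y+\sum_{a<i\le j}\Pi_i^{-1}Z_i^+B_i\beta_{i-1}\Bigr)+\beta_j+O(T\eta).$$
With a latch for $\hat Z_a^+\hat B_a$ and one restarted prefix sum, the cascade therefore computes $\mathbf B_j\cdots\mathbf B_a$ within $CT^2\eta$.

**Step 3: loss of rank.** Group consecutive pieces into *blocks* of $K=\lceil C_1\log(1/\eta')\rceil$ pieces. We claim that, for a large constant $C_1$, every complete block $[a,b]$ satisfies
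$$\sigma_r(B_b\cdots B_a)\le\eta'.\tag{10}$$

Suppose not, and start the trajectory at $X_a=U_a$. By (6), $B_b\cdots B_a=X_bU_a^\top B_a+O(\eta)$, so $\sigma_r(X_b)\ge\eta'/(2M)$. Since $X_b\in\mathcal SX_j$, we get $\sigma_r(X_j)\ge\eta'/(2M^2)$ throughout the block. Summing (8) and using (4),
$$\Lambda_b-\Lambda_a\le L(X_b)-L(X_a)+CT\eta/\eta'\le C\log(1/\eta').$$
But $(a,b]$ contains $K-1$ ticks, so $\Lambda_b-\Lambda_a\ge(K-2)\theta$. For large $C_1$ this is a contradiction.

**Step 4: assembly.** At each tick after the first, a delay supplies the product of the piece just completed. Apply Lemma A.1 to these products, restarting after every $K$ of them. Its error is at most $CK^CT^2\eta\le\eta'$.

The complete blocks form an admissible list. They are known within $\eta'$ and satisfy (10). Hence P(r−1) computes their prefix products within $\delta'$.

The required product is
$$(\text{current piece})\cdot(\text{completed pieces of the current block})\cdot(\text{completed blocks}),$$
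where an empty factor is the identity. The three factors are bounded, and each is known within $\delta'$. The output is therefore within $\delta$.

This induction step adds a constant number of group layers and $O(\log K+\log\log(1/\eta))=O(\log\log(T/\delta))$ elementary layers. All stored numbers have $O(\log(T/\delta))$ bits. There are $n$ steps in total. ∎

### B.3 Proof of Theorem 3.3

For (i), every group dividing $\mathcal S$ is solvable. Lemma A.2 needs the output of its group layer only within $O(\tau)$, so Lemma A.3 replaces each group layer.

For (ii), we use two lemmas. The derived series of $G$ is written $G^{(i)}$.

**Lemma B.1.** *Let $N$ be a normal subgroup of a finite group $G$. Let $g_1,\dots,g_m$ range over given cosets of $N$, and let $f_1,\dots,f_m$ map these cosets into an abelian group. Suppose that $\sum_jf_j(g_j)$ takes at most $2^s$ values and that $m\ge2s+4\log|G|$. Then, on some level set of this sum, the products $g_m\cdots g_1$ cover a coset of $[N,N]$.*

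*Proof.* By normality, a separate change of variables in each coordinate reduces to the case $g_j\in N$. Adjoin to $f_j$ the image of $g_j$ in $N/[N,N]$. For independent uniform $g_j$, some level set $\mathcal E$ of the enlarged sum has probability at least $2^{-s}/|G|$. On $\mathcal E$, the product lies in a single coset of $[N,N]$.

Let $\rho$ be an irreducible unitary representation of $N$ of dimension $d\ge2$, and let $\psi$ be a character of the abelian group. Schur orthogonality and Cauchy–Schwarz give
$$\|\mathbb E\,\psi(f_j(g))\rho(g)\|\le d^{-1/2}.$$
Write the indicator of $\mathcal E$ as an average over characters. Independence then gives
$$\|\mathbb E[\mathbf 1_{\mathcal E}\,\rho(g_m\cdots g_1)]\|\le2^{-m/2}.$$

For $x$ in the above coset, each one-dimensional representation contributes $\Pr(\mathcal E)$ to the Fourier inversion formula. Hence
$$|N|\Pr(\mathcal E,\ g_m\cdots g_1=x)\ge\Pr(\mathcal E)-(|N|-1)2^{-m/2}>0.\qquad∎$$

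**Lemma B.2.** *Represent the elements of a finite group $G$ by token strings of a common length. Consider a diagonal cascade of depth $k$ and memory $s$ per layer, and an integer $m\ge5s+4\log|G|$. From any reachable configuration with enough horizon remaining, there are $G$-words of length $m^{2k}$ that all lead to the same configuration and whose products cover a coset of $G^{(2k)}$.*

*Proof.* An *$i$-family* consists of words of length $m^{2i}$, one for each element of a coset of $G^{(2i)}$, that all lead to the same states in the first $i$ layers. Single letters form a $0$-family. The first $i$ layers evolve autonomously, so whether given words form an $i$-family depends only on the starting states of those layers. Assume that $i$-families exist from every reachable configuration.

*Gates.* Let $R$ be a set of states of layer $i+1$, all reachable at the same time together with the same lower states. Concatenate $m$ successive $i$-families. The choice $g_j$ in the $j$-th family acts on layer $i+1$ by a diagonal affine map that does not depend on the other choices.

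While some unfixed choice has multiplier zero in a coordinate not yet made zero, fix that choice. This fixes at most $w\le s$ positions. In all remaining coordinates, every available multiplier is nonzero.

If such a coordinate takes two values on $R$, its total multiplier is determined by their two images, so it has at most $2^{2p}$ possible values. Apply Lemma B.1 to the multipliers of these coordinates, with $2s$ in place of $s$. The fixed choices are absorbed into neighboring cosets.

We obtain words of length $m^{2i+1}$, indexed by a coset of $G^{(2i+1)}$, that act on $R$ as
$$z\mapsto a\odot z+u(g),$$
with $a$ independent of $g$. In coordinates that are constant on $R$, we take $a=0$ and absorb the rest into $u(g)$.

*Translations.* Starting from a single configuration, concatenate $m$ families of this new kind. At each stage, let $R$ be the set of states reached so far. The final state of layer $i+1$ has the form $\text{const}+\sum_jf_j(g_j)$ and takes at most $2^s$ values. Lemma B.1 now gives an $(i+1)$-family. ∎

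Suppose that $\mathcal S$ has a non-solvable subgroup. Its closure $\Gamma$ is a compact Lie group. By (F2), either $\Gamma$ contains the icosahedral or binary icosahedral group, or its group of components is non-solvable. In both cases, some closed subgroup of $\Gamma$ maps continuously onto a nontrivial finite perfect group $G$. The fibers are disjoint compact sets, so they are more than $2\delta_0$ apart for some $\delta_0>0$.

Represent each $g\in G$ by one token in its fiber, and let $m=\lceil5s+4\log|G|\rceil$. If $m^{2k}<T$, Lemma B.2 gives two words that reach the same configuration but have products in different fibers. After one identity token the two outputs coincide, so one of them has error above $\delta_0$. Therefore $m^{2k}\ge T$, which proves (ii). ∎

### B.4 Proof of Proposition 3.4

**The monoid.** The state is a pair $(\rho,f)$, where $\rho$ is a real symmetric $2\times2$ matrix and $f\in\mathbb R$. For every $2\times2$ matrix $K$ with $\|K\|\le1$ and every unit vector $v$, define
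$$\mathcal K_K(\rho,f)=\bigl(K\rho K^\top,\ f+\operatorname{tr}\rho-\operatorname{tr}K\rho K^\top\bigr),$$
$$\mathcal T_v(\rho,f)=\bigl((f+\operatorname{tr}\rho-v^\top\rho v)\,e_1e_1^\top,\ 0\bigr).$$
These linear maps preserve the cone $\{\rho\succeq0,\ f\ge0\}$ and do not increase the *weight* $f+\operatorname{tr}\rho$ on it. They therefore generate a compact monoid.

Since $\mathcal K_K\mathcal K_{K'}=\mathcal K_{KK'}$, every element either is some $\mathcal K_K$ with $K$ invertible or has rank at most 2. A subgroup of the first kind comes from a subgroup of $\mathrm O(2)$. A subgroup of the second kind acts faithfully and boundedly on a space of dimension at most 2. Both kinds are solvable.

**Two indistinguishable words.** Let $D=4^k$. Let $G$ be the group of $2\times2$ matrices over $\mathbb F_3[z]/(z^{D+1})$ that are congruent to $I$ modulo $z$. Then $\log|G|\le7D$.

The group commutator of $I+z^iX+\cdots$ and $I+z^iY+\cdots$ is $I+z^{2i}[X,Y]+\cdots$. The Lie algebra $\mathfrak{sl}_2(\mathbb F_3)$ is perfect, so induction shows that $G^{(2k)}$ contains $I+z^De_2e_1^\top$.

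Lift each $g\in G$ to a matrix polynomial $g(z)$ of degree at most $D$ with coefficient entries in $\{0,1,2\}$. Put
$$N=\lceil5s+28D\rceil^{2k},\qquad \varrho=\frac1{16N},\qquad z_0=\varrho^{D+2}.$$
For complex $|z|\le\varrho$ we have $\|g(z)\|\le1+1/(2N)$. So we may represent $g$ by the token $\mathcal K_K$ with $K=(1-\frac1{2N})\,g(z_0)$.

From any reachable configuration, Lemma B.2 gives two words of length $N$ that lead to the same configuration and whose polynomial products satisfy
$$P'\equiv P\,(I+z^De_2e_1^\top)\pmod{3,\ z^{D+1}}.$$
The integer polynomial $\Delta(z)=\det[Pe_1,\ P'e_1]$ is then congruent to $z^D$. Its lowest nonzero term thus has some degree $i\le D$.

On $|z|\le\varrho$ we have $\|P\|,\|P'\|\le e^{1/2}$, so $|\Delta|\le3$. By Cauchy's estimate, the $j$-th coefficient of $\Delta$ has absolute value at most $3\varrho^{-j}$. Hence
$$|\Delta(z_0)|\ge z_0^i-6(z_0/\varrho)^{i+1}\ge z_0^i(1-6\varrho)\ge z_0^D/2.$$

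**Amplification.** Start from $(e_1e_1^\top,0)$. Follow either word by the same token $\mathcal T_v$, with $v\perp P(z_0)e_1$. The first word loses no weight. For the second, $|v^\top P'(z_0)e_1|\ge z_0^D/4$ and $(1-\frac1{2N})^N\ge1/2$. It therefore loses at least the fraction $\xi=z_0^{2D}/64$ of its weight.

Both true states are again multiples of $(e_1e_1^\top,0)$, and the two cascade configurations agree. Repeat this $\lceil1/\xi\rceil$ times, choosing new words from the common configuration in each round. The final weights are $1$ and at most $1/e$, while the outputs coincide. One of the outputs has error above $1/4$.

Successful tracking therefore requires $T<(N+1)\lceil1/\xi\rceil$. This gives
$$\log T=O(D^2\log N)=O(32^k\log s).\qquad∎$$

### B.5 Proof of Corollary 3.5

In the solvable case, the construction consists of a constant number of elementary layers and a constant number of calls to two routines. These are Lemma A.1 with $K=O(\log(T/\delta))$, and the product $\prod_j(I+E_j)$ in Lemma A.2.

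Pointwise maps are tables of size $(T/\delta)^{O(1)}$. Sums, latches and the extraction of marked subsequences are computed by counting. Each entry of a product of $K$ matrices is a sum of at most $(n+1)^K$ products of numbers. By (F4), all of these have constant-depth circuits of the required size.

It remains to compute $\prod_j(I+E_j)$ within $\eta$ when $\sum_j\|E_j\|\le1/4$. Choose positive dyadic numbers $p_j\ge\|E_j\|$ with $\sum_jp_j\le1/2$. Select each index independently with probability $p_j$, and multiply the selected factors $I+E_j/p_j$ in order. The expectation is the required product, and each factor has norm at most 2.

Replace the sample by zero if more than $K'=O(\log(1/\eta))$ indices are selected. This creates a bias of at most $\sum_{i>K'}1/i!\le\eta/3$. Every sample is now a short product of norm at most $2^{K'}$, which we compute within $\eta/3$.

By Hoeffding's inequality, the average of $(T/\eta)^{O(1)}$ samples deviates by more than $\eta/3$ with exponentially small probability. There are only $2^{O(T\log(T/\eta))}$ rounded inputs. A union bound gives one choice of random bits that works for all inputs and prefixes, and we fix it in the circuit.

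In the non-solvable case, use the tokens of App. B.3. An output with error $\delta_0$ identifies the fiber of the product, and so solves the word problem of $G$. This is $\mathsf{NC}^1$-hard by (F4). ∎

### B.6 Proof of Proposition 4.1

A subgroup with identity $e$ acts faithfully and boundedly on the range of $e$. If $\operatorname{rank}e\le2$, it embeds in $\mathrm O(2)$ and is solvable. This gives the first row. If all transitions are Euclidean contractions, the action on the range of $e$ is isometric.

**Stochastic matrices.** The stationary distributions of a stochastic idempotent form a simplex with at most $n$ vertices, and these span its range. A subgroup permutes the vertices faithfully, so it is solvable for $n\le4$. For $n\ge5$, the permutation matrices contain $A_5$.

**Doubly stochastic matrices.** The range of $e$ is spanned by indicator vectors. Let $x$ be one of them, and take words whose products converge to an element $g$ of the subgroup.

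Along these words, the trajectory $x_t\in[0,1]^n$ has constant coordinate sum and loses only $o(1)$ of its squared norm. Thus $\sum_ix_t(i)(1-x_t(i))=o(1)$, uniformly in $t$. Since $x_{t+1}(i)\ge c\,x_t(i)$, coordinates near 1 stay near 1. The constant sum keeps the others near 0. Hence $gx=x$, and so $g=e$.

**Finitely many keys.** Let $v\ne0$ lie in the range of $e$. Choose a ball about $v$ and $c>0$ such that, on this ball, $\|x\|\ge c$ and $|\langle\kappa,x\rangle|\ge c$ for every key not orthogonal to $v$.

Split each transition into its decay step and its delta step. A delta step with $\kappa\perp v$ does not increase $\|x-v\|$. Any other step $x\mapsto x'$ from inside the ball satisfies
$$\|x'-x\|\le(\|x\|^2-\|x'\|^2)/c.$$
Along words converging to $g$, the total loss of squared norm tends to zero. The trajectory of $v$ therefore stays within $o(1)$ of $v$. So $gv=v$, and $g=e$.

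**All keys.** An element of a full-rank subgroup has determinant of modulus one. Along approximating words this forces $\sum_t(1-\alpha_t+\beta_t)\to0$, so the element is $I$. For $n\le3$, all other subgroups have rank at most 2.

Now let $n\ge4$ and $\alpha=\beta=1$. Move the key along a great-circle arc of angle $\varphi$ in $\ell$ equal steps. On the orthogonal complement of the initial key, the product of projections acts as parallel transport, except that the direction of travel is scaled by $\cos^\ell(\varphi/\ell)=1-O(1/\ell)$.

Geodesic triangles realize plane rotations, so geodesic polygons realize all of $\mathrm{SO}(n-1)$. Hence $\mathcal S$ contains a copy of $A_5$ whose elements are each within $C/\ell$ of a product of $\ell$ tokens.

Apply Lemma B.2 to these strings, with $\ell=C'm^{2k}$ and $C'$ large. The tokens are contractions, so the errors add and remain far below the separation between group elements. As in App. B.3, tracking then requires $T\le C'm^{4k}$. This gives $k=\Omega(\log T/\log s)$. ∎
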